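# PRECONDITIONERS FOR SHIFTED INVERSE ITERATION: SPARSE FACTORIZATION OF INDEFINITE Z-MATRICES ON MINOR-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Preconditioned inverse iteration converges at a mesh independent rate, but this rate deteriorates with the spectral gap. The classical remedy, a shift close to the wanted eigenvalue, leads to indefinite matrices. We construct preconditioners for a large class of such matrices.

Let $H$ be symmetric of order $n$, with $\|H\|\le1$, nonpositive off-diagonal entries and $k$ negative eigenvalues. Assume that its graph is planar or, more generally, excludes a fixed minor. We show that a randomized algorithm computes a symmetric triangular factorization of $H$ with backward error $\varepsilon$ and $\tilde O(n)$ nonzero entries in $\tilde O(n+k^{3/2})$ operations of exact arithmetic. Here $\tilde O$ hides powers of $\log(n/\varepsilon)$ and nothing that depends on the entries. Consequently the $k$-th eigenvalue of such a matrix, and a unit vector with residual $\varepsilon$, can be computed at the same cost. No spectral gap is assumed and no lower eigenvector is computed.

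## 1. INTRODUCTION

A discretized selfadjoint and coercive elliptic operator is a large sparse matrix $A$ of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Linear systems in $A$ can often be solved in nearly $O(n)$ operations, and one would like to obtain an eigenpair for the same price. With this aim Neymeyr [18] analyzed preconditioned inverse iteration,

$$x'=x-B^{-1}(Ax-\lambda(x)x),\qquad \|I-B^{-1}A\|_A\le\gamma<1, \tag{1.1}$$

where $\lambda(x)$ is the Rayleigh quotient. In the form given in [10], the sharp convergence factor for $\lambda_i<\lambda(x)<\lambda_{i+1}$ is

$$\gamma+(1-\gamma)\lambda_i/\lambda_{i+1}. \tag{1.2}$$

Thus the first few eigenpairs cost about as much as boundary value problems, provided that the eigenvalues are well separated. For clustered eigenvalues, and further up in the spectrum, (1.2) approaches 1 even if $\gamma=0$. Moreover, the $k$-th eigenvector is reached only together with all lower ones.

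Inverse iteration with a shift $\sigma\approx\lambda_k$ has neither defect. Shifts of this kind are set aside in [18] because $A-\sigma I$ is indefinite. Our task is to construct a cheap and accurate preconditioner for this matrix. We fix an integer $h\ge2$ and consider matrices of order $n\ge2$ with the following property.

**(Z)** *The matrix is real and symmetric, its spectral norm is at most 1, its off-diagonal entries are nonpositive, and its graph has no $K_h$ minor.*

The norm bound is a normalization, and planar graphs correspond to $h=5$. The class contains five-point schemes for $-\operatorname{div}(a\nabla u)+bu$ with arbitrary $a>0$ and arbitrary real $b$. It also contains linear finite elements for the Laplacian on nonobtuse triangulations of surfaces of bounded genus. Up to scaling it is invariant under shifts.

Let $H$ satisfy (Z) and have $k$ negative eigenvalues. Theorem 5.4 provides a permutation $\Pi$, a unit lower triangular $F$ with $\tilde O(n)$ nonzero entries, and a diagonal $D$ such that

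$$\|H-B\|\le\varepsilon,\qquad B=\Pi FDF^T\Pi^T . \tag{1.3}$$

They are computed, with probability at least $1-\varepsilon$, in

$$\tilde O(n+k^{3/2}) \tag{1.4}$$

operations. If $H$ is nonsingular and $\varepsilon\|H^{-1}\|\le1/2$, then $\|I-B^{-1}H\|\le2\varepsilon\|H^{-1}\|$. Hence $B$ is a preconditioner of any desired quality, and the condition number affects its cost only through a logarithm.

Theorem 5.5 deduces that the $k$-th eigenpair has the cost (1.4) as well. *For all $k\le n^{2/3}$, and whatever the gaps, this is the cost of one boundary value problem up to logarithmic factors.*

The exponent $3/2$ is of particular interest for the Helmholtz equation. Take the five-point Dirichlet scheme for $-\operatorname{div}(a\nabla u)-\omega^2u$ on the unit square, with any $a\ge1$. Comparison with $a=1$ gives $k=O(\omega^2)$. So (1.4) is nearly linear as soon as $n\gtrsim\omega^3$. This is the resolution customarily required to control the pollution error of second order schemes, cf. [8].

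The two ends of (1.4) are related to known results.

- For $k$ of order $n$ it is, up to logarithms, the classical operation count of nested dissection [13].
- For $k=0$, nearly linear solvers are due to Spielman and Teng [22] in the diagonally dominant case and to Ahmadinejad et al. [1] for M-matrices. The latter paper also computes the Perron eigenpair without a gap assumption. The second eigenvector of a graph Laplacian is approximated in [22] at a cost proportional to the inverse relative accuracy.
- The factorization (1.3) appears to be new even for $k=0$. The approximate Cholesky factors of Kyng and Sachdeva [11] exist for all graph Laplacians, but their size bound grows like $\varepsilon^{-2}$.

A logarithmic dependence on $\varepsilon$ is achieved by hierarchical matrices [3] and by the Cholesky factors of Schäfer, Sullivan and Owhadi [20]. The latter work is closest to ours, and the idea of an incomplete elimination from fine to coarse levels is taken from it. The reduction of an indefinite problem to a sufficiently fine coarse problem is also well known [19, 23]. The constants in these theories depend on the ellipticity bounds of the coefficients and on the geometry. Here the levels are computed from the matrix alone and there is no such dependence. For recent progress on (1.1) itself see [2]; the rates obtained there still depend on the gap.

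Our results are complexity bounds. We count operations on real numbers, including comparisons, elementary functions and the drawing of random numbers. Rounding errors are not analyzed, and the powers of the logarithm are large. All constants may depend on $h$. Each randomized subroutine is run with a failure probability so small that a union bound covers all calls. This costs a logarithmic factor, and statements about algorithms are understood to hold outside the event of failure.

The plan is as follows. Section 2 describes the inverse of a positive definite matrix of class (Z) by a distance and by random paths. Section 3 proves the central geometric fact, that the walks between mutually close points often pass through one and the same vertex. In Section 4 such vertices are removed until the inverse splits into small pieces. Section 5 derives the factorization and the eigenvalue algorithm. Known algorithmic tools are collected in Appendix A.

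## 2. THE GEOMETRY OF THE INVERSE MATRIX

In Sections 2–4 the matrix $P$ satisfies (Z) and

$$e^{-L}I\preceq P\preceq I,\qquad L\ge\max(3,\log n)\ \text{an integer}. \tag{2.1}$$

Its index set is $V$, and $P_U$ is the principal submatrix on $U\subseteq V$. The matrix $N=I-P$ is positive semidefinite and entrywise nonnegative.

A *walk* is a sequence $a_0,\dots,a_t$ of vertices, $t\ge0$. Its *weight* is $\prod_iN_{a_{i-1}a_i}$. The entry $G^U(x,y)$ of

$$G^U=P_U^{-1}=\sum_{t\ge0}N_U^t$$

is the total weight of the walks from $x$ to $y$ in $U$. We omit $U$ when it is fixed. The entries of $G$ are at most $e^L$, they do not increase when $U$ shrinks, and $G(v,v)\ge1$.

The walks from $x$ that end at their first visit to $v$ have total weight $G(x,v)/G(v,v)$. Hence, if $G(x,y)>0$,

$$p_{xy}(v)=\frac{G(x,v)G(v,y)}{G(v,v)G(x,y)}\in[0,1]$$

is the probability that a walk from $x$ to $y$, drawn according to its weight, visits $v$. In particular

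$$G^{U\setminus\{v\}}(x,y)=(1-p_{xy}(v))\,G^U(x,y). \tag{2.2}$$

We use the following variant of the Green metric of [6]:

$$d(x,y)=L-\log G(x,y)\in[0,\infty].$$

It is symmetric, and $p_{xy}(v)\le1$ gives the triangle inequality. The value $d(x,x)\le L$ need not vanish. For $u=Gz$ with a nonnegative vector $z$ the triangle inequality yields

$$u(a)\ge e^{-d(a,b)}u(b). \tag{2.3}$$

In the rest of this section and in Section 3 we work in one connected component of $U$, so that $G>0$. For a pair $(x,y)$ put

$$W_{ab}=\frac{G(x,a)N_{ab}G(b,y)}{G(x,y)},\qquad m_a=\frac{G(x,a)G(a,y)}{G(x,y)},\qquad \theta_{ab}=\max(W_{ab}-W_{ba},0).$$

From $G=I+NG=I+GN$ we obtain

$$\sum_bW_{ab}=m_a-\delta_{ay},\qquad \sum_bW_{ba}=m_a-\delta_{ax}. \tag{2.4}$$

So $\theta$ is a unit flow from $x$ to $y$. It has no cycles, since $G(\cdot,y)/G(\cdot,x)$ increases strictly along every step with $\theta_{ab}>0$. Therefore there is a random simple path from $x$ to $y$ that contains the step $(a,b)$ with probability $\theta_{ab}$. We fix one and call it the *$(x,y)$-path*. For $x=y$ it is the single vertex $x$.

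The next lemma bounds the variation of certain functions along this path. We write $\nabla g=g(b)-g(a)$, and sums run over the steps $(a,b)$ with $W_{ab}>0$.

**Lemma 2.1.** *Let $R\ge1$, $d(x,y)\le R$ and $d(y,z)\le R$. For a vertex $v$ put $f(a)=p_{ay}(v)$, and put $\psi(a)=\log(G(a,z)/G(a,y))$. Then*

1. $\sum\theta_{ab}^2/W_{ab}\le2R$,
2. $\sum W_{ab}(\nabla f)^2\le2p_{xy}(v)$,
3. *the maximum of $f$ on the $(x,y)$-path has expectation at most* $3\sqrt{R\,p_{xy}(v)}$,
4. $\sum\theta_{ab}|\nabla\psi|\le10R$.

*Proof.* If $\theta_{ab}>0$, then

$$\frac{\theta_{ab}}{W_{ab}}=1-\frac{W_{ba}}{W_{ab}}\le\log\frac{W_{ab}}{W_{ba}}=\nabla\log\frac{G(\cdot,y)}{G(\cdot,x)}.$$

Summing against the unit flow gives $\log\bigl(G(x,x)G(y,y)/G(x,y)^2\bigr)\le2d(x,y)$. This proves (1).

Let $g$ be a positive multiple of $G(\cdot,w)/G(\cdot,y)$ for some vertex $w$. Since $NG\le G$ entrywise, $\sum_bW_{ab}g(b)\le m_ag(a)$. By (2.4), $\sum_bW_{ab}\nabla g\le\delta_{ay}g(y)$. Using (2.4) once more, we find for any $\Phi$ with $\Phi'\ge0$ on the range of $g$ that

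$$\sum W_{ab}\bigl[\Phi'(g(a))\nabla g-\nabla(\Phi\circ g)\bigr]\le\Phi'(g(y))g(y)+\Phi(g(x))-\Phi(g(y)). \tag{2.5}$$

Take $g=f$ and $\Phi(t)=2t-t^2$. The bracket is $(\nabla f)^2$ and the right-hand side is $2f(x)-f(x)^2-f(y)^2$. This proves (2).

The expectation in (3) is at most $f(x)+\sum\theta_{ab}|\nabla f|$. So (3) follows from (1), (2) and the Cauchy–Schwarz inequality.

Finally take $g=e^\psi$ and $\Phi=\log$. By (2.3), $|\psi|\le R$, so the right-hand side of (2.5) is at most $2R+1$. With $t=\nabla\psi$ the bracket is $e^t-1-t\ge\frac13\min(t^2,|t|)$. For $|t|\le1$ use $\theta|t|\le\theta^2/(2W)+Wt^2/2$, and for $|t|>1$ use $\theta\le W$. This bounds the sum in (4) by $R+3(2R+1)\le10R$. □

## 3. VERTICES THAT ARE VISITED BY MANY WALKS

**3.1. Intersections forced by an excluded minor.**

The first lemma is a simple form of the crossing argument of Biswal, Lee and Rao [5]; see also [9].

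**Lemma 3.1.** *In a graph without $K_h$ minor, draw two vertices independently from a fixed distribution. Join them by a random path whose law depends only on the two vertices. Then two independent copies of this experiment yield intersecting paths with probability at least $\beta_0=1/(2h^4)$.*

*Proof.* Draw independent vertices $x_{ij}$, $1\le i,j\le h$. Join $x_{ii}$ to $x_{ij}$ for $i\ne j$, and join $x_{ij}$ to $x_{ji}$ for $i<j$. There are fewer than $2h^4$ pairs of paths. Two paths without a common index $ij$ are independent copies of the experiment.

Suppose that no two such paths intersect. Let $B_i$ be the union of the paths drawn from $x_{ii}$. These sets are connected and disjoint. The path from $x_{ij}$ to $x_{ji}$ meets $B_i$ and $B_j$, but no other $B_l$ and no other path of its kind. This gives a $K_h$ minor, which is impossible. The union bound completes the proof. □

**3.2. Intersections at rarely visited vertices.**

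Fix $R\ge L$ and $0<\eta\le1$. Call $v$ *rare* for $(x,y)$ if $p_{xy}(v)\le\eta$, and *frequent* otherwise. The next lemma is the main step, and it holds in any graph. Two families of paths that often intersect form a net. Through this net an intersection point is so well connected to distant points that it cannot be rare for both families.

**Lemma 3.2.** *Let $x,y,x',y'$ have mutual distances at most $R$. Let $\beta$ be the probability that the $(x,y)$-path and an independent $(x',y')$-path share a vertex that is rare for both pairs. Then $\beta\le700R^{3/2}\sqrt\eta$.*

*Proof.* Assume $\beta>0$ and put $\psi=\log(G(\cdot,y')/G(\cdot,y))$. Give a step of an $(x,y)$-path the length

$$\ell_{ab}=\theta_{ab}/W_{ab}+|\nabla\psi|.$$

Do the same for $(x',y')$, with its own $\theta$ and $W$. By Lemma 2.1 (1) and (4), both paths have expected length at most $12R$. For each pair of paths counted in $\beta$ fix one common vertex that is rare for both pairs, and call it their *meeting point*.

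Let $J=\lceil\log_2n\rceil\le3R$ and $\rho_j=2^{j-J-3}$. Then $\rho_1\le1/n$, $\rho_J=1/8$ and $\rho_1+\dots+\rho_J\le1/4$. We construct paths $\pi_0,\dots,\pi_{J+1}$, alternately of the two kinds. The meeting point of $\pi_{j-1}$ and $\pi_j$ is denoted by $v_j$.

Draw $(\pi_0,\pi_1)$ conditionally on having a meeting point. For $j=1,\dots,J$ divide $\pi_j$ into cells according to the arc length intervals $[i\rho_j,(i+1)\rho_j)$. Draw $\pi_{j+1}$, of the same kind as $\pi_{j-1}$, conditionally on having a meeting point with $\pi_j$ in the cell that contains $v_j$. Let $q_j$ be the probability of this condition.

This step resamples $\pi_{j-1}$ given $\pi_j$ and the cell. Hence every consecutive pair of paths has, up to its order, the law of $(\pi_0,\pi_1)$. In particular, a path $\pi$ together with a cell whose condition has probability $q$ occurs with probability $\mathbf P(\pi)q/\beta$. Counting cells, we obtain

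$$\mathbf E\frac1{q_j}\le\frac{1+12R/\rho_j}{\beta}\le\frac{13R}{\beta\rho_j}. \tag{3.1}$$

Put $v=v_1$. Let $y_j\in\{y,y'\}$ be the end of $\pi_j$, and define

$$f_j(a)=p_{ay_j}(v),\qquad s_j=|f_j(v_{j+1})-f_j(v_j)|,\qquad Q_j=\sum_{(a,b)\in\pi_j}\frac{(\nabla f_j)^2}{\ell_{ab}}.$$

Since $v_j$ and $v_{j+1}$ lie in one cell, $s_j^2\le\rho_jQ_j$. For a fixed $v$ that is rare for both pairs and an unconditioned path, the sum $Q_j$ has expectation at most $2\eta$, by Lemma 2.1 (2).

Summing over the at most $n$ possible values of $v$ gives $\mathbf EQ_1\le2\eta n/\beta$. For $j\ge2$ the earlier paths determine $v$, and given these paths $\pi_j$ has density at most $1/q_{j-1}$ with respect to its unconditioned law. Therefore (3.1) yields

$$\mathbf Es_j^2\le52R\eta/\beta,\qquad j=1,\dots,J. \tag{3.2}$$

In the same way Lemma 2.1 (3) gives

$$\mathbf Ef_{J+1}(v_{J+1})\le3\sqrt{R\eta}\;\mathbf E\frac1{q_J}\le312R^{3/2}\sqrt\eta/\beta. \tag{3.3}$$

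Now consider the single function $f(a)=p_{ay}(v)$. For every $j$ either $f=f_j$ or $f=f_je^{\psi-\psi(v)}$. By the choice of the lengths, $|\psi(v_{j+1})-\psi(v_j)|\le\rho_j$, and so $|\psi(v_j)-\psi(v)|\le1/4$. As $0\le f_j\le1$, it follows that

$$|f(v_{j+1})-f(v_j)|\le e^{1/4}(s_j+\rho_j),\qquad f(v_{J+1})\le e^{1/4}f_{J+1}(v_{J+1}).$$

But $f(v_1)=1$, whence

$$\tfrac12\le e^{-1/4}-\tfrac14\le f_{J+1}(v_{J+1})+\sum_{j=1}^Js_j .$$

Take expectations, insert (3.2) and (3.3), and multiply by $\beta$. Since $\beta\le1$, we get $\beta/2\le(312+3\sqrt{52})R^{3/2}\sqrt\eta$. □

**3.3. Intersections at frequently visited vertices.**

A pair may have many frequent vertices, but a few representatives suffice for all of them.

**Lemma 3.3.** *Let $d(x,y)\le R$. There is a set $Z_{xy}$ of at most $9R/\eta$ vertices with the following property. For every $a$ that is frequent for $(x,y)$ there is a $v\in Z_{xy}$ such that $p_{az}(v)\ge\eta^4/400$ for all $z$.*

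*Proof.* Put $c(a,v)=G(a,v)/\sqrt{G(a,a)G(v,v)}$. From $G(v,z)\ge G(v,a)G(a,z)/G(a,a)$ we get $p_{az}(v)\ge c(a,v)^2$. It is thus enough to achieve $c(a,v)>\eta^2/20$.

By (2.3), $t(a)=G(x,a)/G(a,y)$ lies in $[e^{-R},e^R]$. Divide the frequent vertices into at most $3R$ classes, in each of which $t$ varies by a factor of at most 4. In each class choose a maximal family with pairwise $c\le\eta^2/20$. The union $Z_{xy}$ of these families has the required property.

It remains to bound the size of a family. For two of its members $v,v'$, the probability that a walk from $x$ to $y$ visits $v$ and later $v'$ is at most

$$\frac{G(x,v)G(v,v')G(v',y)}{G(v,v)G(v',v')G(x,y)}=c(v,v')\sqrt{p_{xy}(v)\,p_{xy}(v')\,\frac{t(v)}{t(v')}}\le\frac{\eta^2}{10}.$$

So both are visited with probability at most $\eta^2/5$. Suppose that a family had $s=\lceil2/\eta\rceil\le3/\eta$ members. By inclusion and exclusion the walk would visit one of them with probability at least $s\eta-s^2\eta^2/10\ge2-9/10>1$. Hence each family has fewer than $3/\eta$ members. □

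The three lemmas combine to give a vertex that serves many pairs at once.

**Theorem 3.4.** *Let $R\ge L$, and let $x,y$ be drawn independently from a distribution on whose support $d\le R$. Then, with a constant $c>0$ depending only on $h$,*

$$\bar p:=\max_v\mathbf E\,p_{xy}(v)\ge cR^{-33}.$$

*Proof.* Draw two independent pairs and their paths. By Lemma 3.1 the paths intersect with probability at least $\beta_0$. Choose $\eta=(\beta_0/1400)^2R^{-3}$. By Lemma 3.2 they share a vertex that is rare for both pairs with probability at most $\beta_0/2$. By symmetry, with probability at least $\beta_0/4$ the $(x,y)$-path contains a vertex that is frequent for the other pair $(x',y')$.

In this event there is a $v\in Z_{x'y'}$ such that $a\mapsto p_{ay}(v)$ reaches $\eta^4/400$ on the $(x,y)$-path. The set $Z_{x'y'}$ is independent of $(x,y)$ and its path. Lemma 2.1 (3) and the inequalities of Markov and Jensen now give

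$$\frac{\beta_0}4\le\frac{9R}\eta\cdot\frac{400}{\eta^4}\cdot3\sqrt{R\bar p}.$$

Inserting $\eta$ proves the assertion. □

## 4. DECOMPOSITION INTO SMALL PIECES

Let $\mu$ be a nonnegative measure on $V$, called the *mass*. A separator of a planar graph may need about $\sqrt n$ vertices. For the distance $d$, a number of vertices that is polynomial in the radius suffices.

**Lemma 4.1.** *Let $\Omega\subseteq V$, $\mu(\Omega)>0$ and $R\ge L$. In $|\Omega|R^{O(1)}$ operations one can find $Y\subseteq\Omega$ with $|Y|=O(R^{34})$ such that, for the distance belonging to $\Omega\setminus Y$, every ball $\{a:d(z,a)\le R\}$ has mass at most $\mu(\Omega)/4$.*

*Proof.* Let $b=CR^{34}$ with $C$ sufficiently large. Draw $t=O(bL)$ independent sample points from $\mu$ on $\Omega$, and count them with multiplicity. There are at most $(n+1)^{b+1}$ choices of a set $Y$ with $|Y|\le b$ and a center $z$. By Hoeffding's inequality we may assume that each of the corresponding balls of mass greater than $\mu(\Omega)/4$ contains at least $t/8$ sample points. These points have mutual distances at most $2R$.

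Start with $Y=\emptyset$ and repeat the following step. By Lemma A.1 compute the columns of $G^{\Omega\setminus Y}$ at the remaining sample points with error $e^{-C'R}$, $C'$ large, and compute the diagonal up to a factor 2. Look for a sample point that has at least $t/8$ sample points within computed distance $2R+1$. If there is none, stop; then no ball is too heavy.

Otherwise these points have mutual distances at most $6R$, and Theorem 3.4 applies to their empirical distribution. The computed data determine a vertex $v$ for which the mean of $p_{xy}(v)$ is at least $c(6R)^{-33}/8$. Add $v$ to $Y$.

Consider the mean of $\min(d(x,y),7R)$ over all $t^2$ pairs of sample points, with $d=\infty$ for removed points. By (2.2) the step increases $d(x,y)$ by $-\log(1-p_{xy}(v))\ge p_{xy}(v)$. So the mean increases by at least $c(6R)^{-33}/512$. It stays in $[0,7R]$, and therefore there are at most $b$ steps. □

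We now apply the lemma recursively. The cuts are produced by the exponentially distributed shifts of Miller, Peng and Xu [17], which here take only two linear systems to evaluate.

**Theorem 4.2.** *For $r\ge L$ there is a number $\Delta=r^{O(1)}$, independent of $\mu$, with the following property. If $\mu(V)\le e^{2L}$, then in $nr^{O(1)}$ operations one can find a set $Y$ and a family of subsets of $V$, called pieces, such that*

(a) $|Y|\le\Delta\mu(V)$,

(b) *each piece has mass at most 1, and each vertex lies in at most $\Delta$ pieces,*

(c) *the walks in $V\setminus Y$ that are contained in no piece have total weight at most $e^{-r}$.*

*Proof.* Put

$$J=40L,\qquad w=40r,\qquad\kappa=1000J(w+L+1),\qquad R=L+10\kappa L.$$

We build a binary tree of subsets with root $V$. The nodes of mass at most 1 are the leaves, and these are the pieces. At any other node $\Omega$ remove the set $Y_\Omega$ of Lemma 4.1, and let $G$ and $d$ refer to $\Omega'=\Omega\setminus Y_\Omega$. The set $Y$ is the union of all $Y_\Omega$.

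*The cut.* Give each $z\in\Omega'$ a random sign and an exponentially distributed number $\xi_z$ with mean $\kappa$, all independent. Define

$$u_\pm(a)=\sum_{z\text{ of sign }\pm}e^{\xi_z}G(a,z).$$

Since $u_++u_-\ge1$, approximate solves suffice to find sets $A_\pm$ with

$$\{u_\pm>e^{w+1}u_\mp\}\subseteq A_\pm\subseteq\{u_\pm>e^wu_\mp\}.$$

The children of $\Omega$ are $\Omega'\setminus A_+$ and $\Omega'\setminus A_-$. We redraw until $\max\xi_z\le R-L$ and both children have mass at most $\frac{15}{16}\mu(\Omega)$.

*A draw succeeds with probability at least $1/2$.* Let the *leader* of $a$ be the vertex $z$ that maximizes $\xi_z-d(a,z)$. If its lead exceeds $g=w+L+1$, then $a$ belongs to the set $A_\pm$ of the leader's sign. Otherwise call $a$ *undecided*. For all real $t$ we have $\mathbf P(\xi_z>t+g)\ge e^{-g/\kappa}\mathbf P(\xi_z>t)$. Condition on the other variables and sum over $z$. This shows that $a$ is undecided with probability at most $g/\kappa=1/(1000J)$. Hence the undecided vertices have mass at most $\mu(\Omega)/16$, except with probability $1/100$.

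Except with probability $ne^{-10L}\le1/100$, all $\xi_z$ are at most $R-L$. Since $d(a,a)\le L$, each vertex is then within distance $R$ of its leader. So the vertices with a given leader have mass at most $\mu(\Omega)/4$. The sum of these masses with the leaders' signs has variance at most $\mu(\Omega)^2/4$. By Chebyshev's inequality each sign then receives mass at most $\frac78\mu(\Omega)$, except with probability $4/9$. The three exceptional probabilities add up to less than $1/2$.

*The overlap.* The tree has depth at most $J$. For an accepted draw, a given vertex of $\Omega$ goes to both children with probability at most $1/J$. Let $n_j$ be the number of nodes of depth $j$ that contain this vertex. The draws at different nodes are independent given the earlier ones. For $0\le t\le1$ this gives

$$\mathbf Ee^{tn_{j+1}}\le\mathbf E\Bigl[e^t\Bigl(1+\frac{e^t-1}J\Bigr)\Bigr]^{n_j}\le\mathbf Ee^{t(1+2/J)n_j}.$$

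Hence $\mathbf E\exp(n_j/e^2)\le e$ for $j\le J$. With high probability, therefore, each vertex lies in $O(L^2)$ nodes altogether. Inner nodes have mass greater than 1, so there are $O(L^2\mu(V))$ of them. This proves (a), (b) and the operation count, with $\Delta=O(L^2R^{34})$.

*The lost walks.* For $a\in A_+$ and $b\in A_-$, inequality (2.3) gives

$$u_+(a)u_-(b)>e^{2w}u_-(a)u_+(b)\ge e^{2w-2d(a,b)}u_-(b)u_+(a).$$

Thus $G(a,b)\le e^{L-w}$. The walks in $\Omega'$ that visit both $A_+$ and $A_-$ have total weight at most $2n^4e^{2L}e^{L-w}\le2e^{7L-w}$. Every other walk in $\Omega'$ lies in a child. The tree has at most $2^{J+1}\le e^{30L}$ nodes, and (c) follows. □

## 5. FACTORIZATION OF THE SHIFTED MATRIX

Now let $H$ satisfy (Z) and have $k$ negative eigenvalues. Let $0<\varepsilon\le1/2$, and put

$$\delta=\varepsilon/8,\qquad L=\lceil2\log(n/\varepsilon)\rceil+7 .$$

**5.1. Localization of the indefiniteness.**

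The negative eigenvalues can be attributed to few vertices, and these can be found at a cost that does not depend on $k$.

**Lemma 5.1.** *In $\tilde O(n)$ operations one can find a set $X$ with $|X|=\tilde O(k+1)$ and $H_{V\setminus X}\succeq-\delta I$.*

*Proof.* We maintain a set $U$ and a number $s$ with $H_U\succeq-sI$, starting from $U=V$ and $s=1$. We stop when $s\le\delta$ or $U=\emptyset$. Let $q$ be the smallest even integer not less than $\log_2n$, and put $\alpha=1/(4q)$.

In one round let $P=(H_U+2sI)/3$, $G=P^{-1}$ and $\nu=s/3$. The spectrum of $P$ lies in $[\nu,1]$. By interlacing, at most $k$ eigenvalues are less than $2\nu$. Use Lemma A.1 to compute masses with

$$2\,[(\nu G)^q]_{aa}\le\mu(a)\le8\,[(\nu G)^q]_{aa}.$$

Then $\mu(U)\le8(k+n2^{-q})\le8(k+1)$. Apply Theorem 4.2 with $r=CL^2$, $C$ large. It returns a set $Y$ with $|Y|=\tilde O(k+1)$.

For a piece $\Omega$ we have $G^\Omega\le G$ entrywise on $\Omega$, so $\operatorname{tr}(\nu G^\Omega)^q\le\mu(\Omega)/2\le1/2$. Hence

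$$\lambda_{\min}(P_\Omega)\ge2^{1/q}\nu\ge(1+2\alpha)\nu.$$

By (c), $N_{U\setminus Y}^t$ is entrywise at most the sum of the matrices $N_\Omega^t$ and a nonnegative matrix of norm at most $e^{-r}$. Together with (b) this gives, for every $t$,

$$\bigl(1-\lambda_{\min}(P_{U\setminus Y})\bigr)^t\le\Delta\bigl(1-(1+2\alpha)\nu\bigr)^t+e^{-r}.$$

Take $t=\lceil\log(2\Delta)/(\alpha\nu)\rceil$. The first term on the right is at most $\frac12(1-(1+\alpha)\nu)^t$. So is the second for large $C$, because $(1-(1+\alpha)\nu)^t\ge e^{-3\nu t}$ and $\nu t=O(L\log r)$.

We conclude that $\lambda_{\min}(P_{U\setminus Y})\ge(1+\alpha)\nu$, that is, $H_{U\setminus Y}\succeq-(1-\alpha)sI$. Replace $U$ by $U\setminus Y$ and $s$ by $(1-\alpha)s$. After $O(L^2)$ rounds take $X=V\setminus U$. □

**5.2. Levels and incomplete elimination.**

Let $I_X$ be the coordinate projection onto $X$. From now on put

$$\tau=4/\delta,\qquad P=\frac{H+2\delta I+\tau I_X}{\tau+2}. \tag{5.1}$$

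Consider a vector with parts $a$ outside $X$ and $b$ on $X$. The quadratic form of the numerator is at least $\delta|a|^2-2|a||b|+(\tau-1)|b|^2\ge\frac\delta2(|a|^2+|b|^2)$. Hence $P$ satisfies (2.1).

We use Theorem 4.2 with $r=10L$ to define sets $T_0=V,T_1,T_2,\dots$. In *stage $j$* the theorem is applied to the whole matrix $P$, with mass $1/(2\Delta)$ on each vertex of $T_j$ and no mass elsewhere. It returns a set $Y_j$ with $|Y_j|\le|T_j|/2$, and pieces that contain at most $2\Delta$ vertices of $T_j$ each.

Let $j_0$ be the first index with $|T_{j_0}|\le4|X|$. We put

$$T_{j+1}=Y_j\cup X\quad(j<j_0),\qquad T_{j+1}=Y_j\quad(j\ge j_0).$$

The sizes decrease geometrically, so the sets are empty after $O(\log n)$ stages. The *level* of a vertex is the largest $j$ for which it belongs to $T_j$. The *core* $Z$ consists of the vertices of level at least $j_0$. Thus

$$X\subseteq Z,\qquad|Z|\le8|X|=\tilde O(k+1).$$

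Call two distinct vertices *partners* if they lie in a common piece of stage $j$, where $j$ is the larger of their levels. Each vertex has at most $\Lambda=O(\Delta^2\log n)$ partners of the same or a higher level. A walk through vertices of level at most $j$ avoids $Y_j$. Hence (c) has the following consequence.

**(P)** *Let $x\ne y$ not be partners, and let $j$ be the larger of their levels. Then the walks from $x$ to $y$ through vertices of level at most $j$ have total weight at most $e^{-10L}$.*

Now eliminate from $P$ the vertices outside the core, in order of increasing level. Discard every off-diagonal entry, original or newly created, whose indices are not partners. This takes $\tilde O(n)$ operations and produces at most $\Lambda$ multipliers per column.

Let $\tilde S$ be the resulting matrix on $Z$, and let $S$ be the exact Schur complement of $P$ on $Z$. The comparison argument in the next proof goes back to Meijerink and van der Vorst [16].

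**Lemma 5.2.** *All pivots of the incomplete elimination are positive. It is the exact partial elimination of a symmetric matrix $P+E$, where $|E_{xy}|\le e^{-10L}$ and $E$ vanishes on the diagonal and on partners. Moreover $|\tilde S_{xy}|\le|S_{xy}|$ for $x\ne y$.*

*Proof.* We show by induction that the current matrix has nonpositive off-diagonal entries and is entrywise at least the corresponding exact Schur complement. If this holds before a step, then the pivot is at least the exact one, and the off-diagonal entries are at most the exact ones in modulus. So each subtracted update is nonnegative and at most the exact update. Discarding only raises a nonpositive entry to zero. This completes the induction.

The entry $E_{xy}$ is the total amount discarded at $(x,y)$. By the comparison of the updates, it is at most the modulus of the exact Schur complement entry at the last moment when both $x$ and $y$ are present.

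After exact elimination of a set $U$, the modulus of this entry is $N_{xy}+N_{xU}G^UN_{Uy}$. This is the weight of the walks from $x$ to $y$ with interior in $U$. By the order of elimination, (P) applies. □

**5.3. Separators of the core.**

Discard also the off-diagonal entries of $\tilde S$ of modulus less than $e^{-2L}$. Let $\Gamma$ be the graph of the remaining matrix. It need not exclude $K_h$ as a minor, but it has small separators. Here a *separator* is a set whose removal leaves no component with more than two thirds of the vertices.

**Lemma 5.3.** *Every subgraph of $\Gamma$ with $m$ vertices has a separator of size $\tilde O(\sqrt m)$.*

*Proof.* Let $U=V\setminus Z$. For $z\in Z$ put $u_z=G^UN_{Uz}$, so that $0\le u_z\le e^L$. Let $z\ne z'$ and $a\in U$. The walks from $z$ to $z'$ that have their interior in $U$ and visit $a$ have weight

$$u_z(a)u_{z'}(a)/G^U(a,a)\le|S_{zz'}|. \tag{5.2}$$

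Let $xy$ be an edge of $\Gamma$. Then $|S_{xy}|\ge e^{-2L}$ by Lemma 5.2. By (5.2), the walks that visit some $a$ with $u_x(a)u_y(a)<e^{-3L}$ contribute less than $e^{-2L}$ to $|S_{xy}|$. So the graph of $P$ contains a path from $x$ to $y$ whose interior lies in $U$ and satisfies $u_x,u_y\ge e^{-4L}$. Fix one such path for every edge of $\Gamma$. These paths are used only in this proof.

Say that two edges, possibly equal, *cross* if their paths share an interior vertex. In that case (5.2) gives $|S_{zz'}|\ge e^{-9L}$ for any two distinct ends $z,z'$ of these edges. By (P) all these ends are partners. An end of lowest level therefore determines the two edges up to $(\Lambda+1)^4$ possibilities. Consequently a subgraph with $m$ vertices contains at most $m(\Lambda+1)^4$ ordered crossing pairs.

In a connected subgraph with at most $m$ vertices, join two independent uniformly distributed vertices by a random path. Suppose that each vertex is used with probability at most $q$. Replace the edges by their paths in the graph of $P$. Two independent copies can then intersect only if the original paths share a vertex or contain a crossing pair. Lemma 3.1 gives

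$$\beta_0\le q^2m\bigl(1+(\Lambda+1)^4\bigr).$$

Thus $1/q=\tilde O(\sqrt m)$, and Lemma A.2 (a) applies. □

**5.4. The factorization and the computation of an eigenpair.**

We can now prove the main result.

**Theorem 5.4.** *Let $H$ satisfy (Z) and have $k$ negative eigenvalues, and let $0<\varepsilon\le1/2$. There is a randomized algorithm, which is given $h$ but not $k$, with the following property. With probability at least $1-\varepsilon$ it computes, in $\tilde O(n+k^{3/2})$ operations, a permutation matrix $\Pi$, a unit lower triangular matrix $F$ with $\tilde O(n)$ nonzero entries, and a nonsingular diagonal matrix $D$ such that*

$$\|H-\Pi FDF^T\Pi^T\|\le\varepsilon .$$

*Proof.* Carry out the constructions of Sections 5.1 and 5.2, and discard the small entries of $\tilde S$ as in Section 5.3. This takes $\tilde O(n)$ operations. A change of the Schur complement is equivalent to the same change of the core block of the full matrix. So we have an exact partial elimination of $P+E'$, where $|E'_{xy}|\le e^{-2L}$ and hence $\|E'\|\le e^{-L}$.

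Multiply by $\tau+2$ and subtract $\tau I_X$. Since $X\subseteq Z$, the subtraction affects only the diagonal of the Schur complement. Also add $\zeta I_Z$, with $\zeta$ uniformly distributed in $[0,\varepsilon/4]$. By (5.1) we obtain an exact partial elimination of

$$B=H+2\delta I+(\tau+2)E'+\zeta I_Z .$$

Each of the three perturbations has norm at most $\varepsilon/4$.

The remaining Schur complement has order $\tilde O(k+1)$ and graph $\Gamma$. Almost surely all its principal minors are nonzero, so it can be eliminated in any order without pivoting. Each subgraph of $\Gamma$ has at most $\Lambda$ edges per vertex. By Lemma 5.3 and Lemma A.2 (b), nested dissection completes the factorization in $\tilde O((k+1)^{3/2})$ operations, with $\tilde O(k+1)$ further nonzero entries. □

The matrix $D$ reveals the inertia, and $B^{-1}$ can be applied in $\tilde O(n)$ operations. This is all that shifted inverse iteration needs.

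**Theorem 5.5.** *Let $A$ satisfy (Z), let $1\le k\le n$ and let $0<\varepsilon\le1/2$. In $\tilde O(n+k^{3/2})$ operations one can compute, with probability at least $1-\varepsilon$, a number $\sigma$ and a unit vector $x$ such that*

$$|\sigma-\lambda_k|\le\varepsilon,\qquad|Ax-\sigma x|\le\varepsilon .$$

*Proof.* Put $\rho=\varepsilon^2/(8n)$. For a trial shift $\sigma\in[-2,2]$ apply Theorem 5.4 to $(A-\sigma I)/3$ with accuracy $\rho/3$. Interrupt the algorithm if it exceeds the operation count for $k$ negative eigenvalues; in that case $\lambda_k<\sigma$.

Otherwise we obtain a factorized $B$ with $\|A-\sigma I-B\|\le\rho$. By the law of inertia, $\lambda_k\ge\sigma-\rho$ if $D$ has fewer than $k$ negative entries, and $\lambda_k\le\sigma+\rho$ if not. Bisection with $O(\log(1/\rho))$ trials therefore yields a left endpoint $\sigma$ with $|\sigma-\lambda_k|\le2\rho$, together with its matrix $B$. The total failure probability is at most $\varepsilon/2$.

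The matrix $B$ has an eigenvalue of modulus at most $3\rho$. Let $b$ be a uniformly distributed unit vector. With probability at least $1-\varepsilon/2$, its component along a corresponding eigenvector has modulus at least $\varepsilon/(2\sqrt n)$. One step of inverse iteration, $x=B^{-1}b/|B^{-1}b|$, then gives

$$|Ax-\sigma x|\le\rho+|Bx|\le\rho+6\rho\sqrt n/\varepsilon\le\varepsilon .$$

□

If $\lambda_k$ has distance $g>\varepsilon$ from the other eigenvalues, the sine of the angle between $x$ and its eigenspace is at most $\varepsilon/(g-\varepsilon)$. So even for the eigenvector error the gap enters the cost only through $\log(1/g)$.

## 6. CONCLUSION

For symmetric matrices with nonpositive off-diagonal entries on graphs that exclude a fixed minor, indefiniteness has an additive price. A shift beyond $k$ eigenvalues can be absorbed by $\tilde O(k+1)$ vertices. All other vertices can be eliminated in nearly linear time and to high accuracy, and the remaining system again has small separators. The $k$-th eigenpair thus costs $\tilde O(n+k^{3/2})$ operations, independently of the entries and the spectral gaps.

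The theory does not cover three-dimensional grids, positive off-diagonal entries or complex absorbing boundary conditions. A practical algorithm would also require much smaller powers of the logarithm and an analysis of rounding errors.

## APPENDIX A. ALGORITHMIC TOOLS

The first lemma rests on the following theorem of Spielman and Teng [22]. A symmetric diagonally dominant positive definite system with $m$ nonzero entries can be solved, with relative error $e^{-t}$ in the energy norm, in $mt\log^{O(1)}m$ expected operations. The continuation in the proof is that of [1], and the estimation of the diagonal follows [21].

**Lemma A.1.** *Let $P$ satisfy (Z) and (2.1), let $U\subseteq V$ and let $t\ge L$. Then $G^Ub$ can be computed with error at most $e^{-t}|b|$ in $|U|t^{O(1)}$ operations. For $q=1$ and for even $q=O(L)$, the diagonal of $(G^U)^q$ can be computed up to a factor 2 in $|U|L^{O(1)}$ operations.*

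*Proof.* We write $P$ for $P_U$. This matrix has $O(|U|)$ nonzero entries [14]. If $u>0$ and $Pu>0$ componentwise, then $\operatorname{diag}(u)P\operatorname{diag}(u)$ is diagonally dominant. The scaling preserves errors in the energy norm, so [22] provides a solver for $P$.

To find $u$ put $P_j=P+2^{-j}I$. The matrix $P_0$ has condition number at most 2, and $\frac12P_j\preceq P_{j+1}\preceq P_j$. Using a solver for $P_j$ as a preconditioner, compute $u$ with $|P_{j+1}u-\mathbf 1|<1$. Then $P_{j+1}u>0$, and $u>0$ because $P_{j+1}^{-1}$ is nonnegative. So we have a new solver for $P_{j+1}$. The same step leads from $P_{2L}$ to $P$.

Diagonal dominance also gives an explicit representation $P=KK^T$ in which $K$ has $O(|U|)$ nonzero entries. For a standard Gaussian vector $\xi$, the components of $GK\xi$ have variances $G(a,a)$. Those of $G^{q/2}\xi$ have variances $(G^q)_{aa}$. All these variances are at least 1. Averaging the squares over $O(L)$ samples, with $t=O(L^2)$, determines them up to a factor 2. □

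The second lemma collects known results on separators.

**Lemma A.2.** *Let $\Gamma$ be a graph with $m\ge2$ vertices.*

(a) *Suppose that in every connected induced subgraph, for every way of joining two independent uniformly distributed vertices by a random path, some vertex is used with probability at least $1/s$. Then $\Gamma$ has a separator of size $O(s\log m)$.*

(b) *Let $b\ge2$. Suppose that every subgraph with $m'$ vertices has at most $bm'$ edges and a separator of size at most $b\sqrt{m'}$. Consider a symmetric matrix with graph $\Gamma$ and nonzero principal minors. It can be ordered and factorized in $m^{3/2}(b\log m)^{O(1)}$ operations, and the factor has $m(b\log m)^{O(1)}$ nonzero entries.*

*Proof.* The vertex version of the approximate max-flow min-cut theorem [7, 12], in the form used in [15], gives the following. An induced subgraph with $m'\ge2$ vertices has a vertex cut $S$ of size $O(s\log m)\,m''/m'$, where $m''$ is the size of the smaller side including $S$. Remove that side and repeat until at most $2m/3$ vertices remain. The cuts together form the separator in (a).

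In (b), recursive separation shows that a subgraph with $m'$ vertices has treewidth $O(b\sqrt{m'})$. The algorithm of [4] finds a tree decomposition whose width is within a factor $O(\log^3m)$ of the treewidth, in time almost linear in the number of edges. A central bag is a separator. Thus separators of size $b'\sqrt{m'}$, with $b'=O(b\log^3m)$, can be found in all subgraphs. Generalized nested dissection [13] then needs $O(m^{3/2})$ operations and produces $O(m\log m)$ nonzero entries, with constants that are polynomial in $b'$. □
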